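Claude

*Autonomous unpublished manuscript*

Classification: Statistics

# Sharp Limits for Nonparametric Regression to the Mean with Subject-Specific Errors

## ABSTRACT

The regression-to-the-mean function predicts a subject's true value from the average of $m$ repeated measurements. We determine how accurately it can be recovered when every subject has its own unknown error distribution. Assuming only a finite mean error standard deviation, we construct a statistic that estimates the Fourier transform of the density-weighted shrinkage with bias at most $2^{1-m}$ times that standard deviation. This constant is optimal for every $m\ge2$. For errors bounded by $\sigma\le1$, and true values that have Fourier smoothness $\beta\ge1$ given the error distribution, the minimax error at a point with unlimited subjects has exact order $\sigma2^{-m}(\sigma/m)^{\min(\beta,m)}$, uniformly in $m$ and $\sigma$. We also find the finite-sample minimax rate when $m$ is fixed or the averaged errors are small. An example shows that without regularity the mean absolute error can be of order $1/m$.

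## Introduction

Extreme measurements owe part of their size to error, and a good prediction of the true value pulls them back (1). For normal errors, the pull is the error variance times the logarithmic derivative of the density of the observations (2, 3). Müller, Abramson and Azari (4) showed that this formula remains approximately valid for errors of unknown distribution, provided that the errors are small or that many measurements are averaged. With $m$ measurements per subject and skewed errors of size $\sigma$, their leading remainder is of order $\sigma^3/m^2$.

All subjects share one error distribution in (4). This is a strong assumption: under conditions on the characteristic functions, it lets two measurements identify the whole model (5, 6). We ask how far the remainder can be reduced, in both $\sigma$ and $m$, when the assumption is dropped.

The resulting model goes back to Johns (7). A standard approach regresses one measurement on the others (8–10), and so learns a rule based on $m-1$ measurements. Ignatiadis et al. (10) note that holding out a measurement typically costs order $m^{-2}$ in squared error, and that averaging over the held-out measurement reduces this to $m^{-4}$ in the normal model. Chen, Deb and Ignatiadis (11) study a different route, the use of a normal likelihood for the average. Some loss is unavoidable. For binary measurements the regression function involves a moment of the true values that the data do not determine (2, 12), although the range of that moment is exponentially short (13). The distribution of the true values is then determined only to order $1/m$ in Wasserstein distance (14).

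We show that exponential accuracy in the frequency domain holds for all error distributions of finite variance, and that binary measurements are exactly least favorable. We know of no earlier bound of this kind. For bounded errors and smooth populations we deduce matching upper and lower bounds at a point. Given enough smoothness, the remainder $\sigma^3$ can be improved to $\sigma^{m+1}$ and no further. For fixed $\sigma$, accuracy $\varepsilon$ requires about $\log_2(1/\varepsilon)$ measurements per subject, whereas the remainder in (4) requires order $\varepsilon^{-1/2}$.

## The Problem with Subject-Specific Errors

A subject is a distribution $F$ on $\mathbb R^p$. Its true value $X$ and error standard deviation $s$ are defined by
$$X=\int y\,dF(y),\qquad s^2=\int|y-X|^2\,dF(y).$$
Given $F$, the measurements $Y_1,\dots,Y_m$, $m\ge2$, are independent with distribution $F$. Their average is $\bar Y$. The errors $\delta_j=Y_j-X$ have mean zero, and we denote their distribution given $F$ by $\Psi$.

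A *population* is a law for $F$ with $Es<\infty$, and the data consist of the measurements on $n$ independent subjects. In (4), $\Psi$ is nonrandom. Here it may be random and dependent on $X$. Two populations are *indistinguishable* if they give the same law to $(Y_1,\dots,Y_m)$.

The target is $\mu(y)=y+E(X-\bar Y\mid\bar Y=y)$, the conditional mean of $X$. Writing $E_F$ for expectation given $F$, put
$$a_F(t)=E_F\{(X-\bar Y)e^{it\cdot\bar Y}\},\qquad a(t)=E\,a_F(t). \tag{1}$$
If $\bar Y$ has density $g$, then $a$ is the Fourier transform of the density-weighted shrinkage $N(y)=\{\mu(y)-y\}g(y)$. Since $\bar Y$ is observed, the difficulty lies in $a$.

Let $W$ be a bounded symmetric function of $m-1$ measurements, and let $W_j$ be its value when $Y_j$ is left out. Define
$$S=\frac1m\sum_{j=1}^m(Y_j-\bar Y)W_j,\qquad R=e^{it\cdot\bar Y}-\frac1m\sum_{j=1}^mW_j. \tag{2}$$
As in the regression approach (8), independence gives $E_F\{(Y_j-X)W_j\}=0$. Hence
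$$E_FS-a_F(t)=E_F\{(\bar Y-X)R\}. \tag{3}$$
The task is therefore to imitate $e^{it\cdot\bar Y}$ with one measurement missing.

## The Exact Identification Bound

Put $\xi_j=e^{it\cdot Y_j/m}$, so that $e^{it\cdot\bar Y}=\xi_1\cdots\xi_m$. Let $K(w)=(1+w)/(1-w)$, and write $[z^m]$ for the coefficient of $z^m$ in a power series. We choose
$$W(\xi_1,\dots,\xi_{m-1})=\frac m2\int_0^1[z^m]\prod_{l=1}^{m-1}\frac{xK(z\xi_l)-1}{2}\,dx, \tag{4}$$
a homogeneous polynomial of degree $m$. Denote the resulting statistic in Eq. 2 by $S_t$.

**Theorem 1.** *Let $m\ge2$, $p\ge1$ and $t\in\mathbb R^p$.*

*(a) For every $F$ of finite variance,*
$$|E_FS_t-a_F(t)|\le2^{1-m}s,\qquad |S_t|\le\sqrt{\pi m}\;\frac1m\sum_{j=1}^m|Y_j-\bar Y|. \tag{5}$$

*(b) Any two indistinguishable populations, labeled $0$ and $1$, satisfy*
$$|a_0(t)-a_1(t)|\le2^{1-m}(E_0s+E_1s). \tag{6}$$
*For every $t\ne0$ there is such a pair, with two-valued measurements, for which both sides are equal and positive. Consequently no statistic satisfies the bias bound in Eq. 5 with a smaller constant.*

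Three consequences are immediate.

First, Eq. 5 gives a distribution-free counterpart of Stein's risk estimate (15). Consider a predictor $\bar Y+k(\bar Y)$, where $k(y)=\int e^{it\cdot y}\Lambda(dt)$ is real and the vector measure $\Lambda$ has finite total variation $\|\Lambda\|$. The expected difference between its squared error and that of $\bar Y$ is estimated by
$$|k(\bar Y)|^2-2\,\mathrm{Re}\int S_t\cdot\Lambda(dt),$$
with bias at most $2^{2-m}\|\Lambda\|Es$.

Second, suppose that the measurements lie on the grid $\{0,1/J,\dots,1\}$. Then $s\le1/2$ and $\bar Y$ has at most $Jm+1$ values. By Eq. 6, Parseval's identity and the Cauchy–Schwarz inequality, indistinguishable populations satisfy
$$E|\mu_0(\bar Y)-\mu_1(\bar Y)|\le2^{1-m}\sqrt{Jm+1}. \tag{7}$$

Third, suppose that two indistinguishable populations have $Es\le L$ and $\int|t|^\beta|a(t)|\,dt\le L$ for some $\beta>0$. Splitting the inversion integral at $|t|=2^{m/(\beta+p)}$ gives $\sup|N_0-N_1|=O(2^{-m\beta/(\beta+p)})$. No assumption on the relation between $X$ and $\Psi$ is needed for this.

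## Optimal Rates at a Point

Fix a point $y_0$ and a smoothness index $\beta\ge1$. For $0<\sigma\le1$, let $\mathcal P$ be the class of populations with the following properties.

(A1) The errors satisfy $|\delta_j|\le\sigma$.

(A2) The function $\lambda(t)=E\,|E(e^{it\cdot X}\mid\Psi)|$ satisfies $\int(1+|t|)^\beta\lambda(t)\,dt\le L$.

(A3) The density of $\bar Y$ satisfies $g(y_0)\ge b$.

When $\Psi$ is nonrandom or independent of $X$, (A2) is an ordinary smoothness condition on the density of $X$. In general it asks that true values be smoothly distributed among subjects with the same error distribution. Under (A1) and (A2), $g$ and $N$ have continuous versions, which we use to define $\mu(y_0)$. So that $\mathcal P$ contains perturbations of a normal population, we fix
$$0<b\le(2\pi)^{-p/2}e^{-1/2},\qquad L\ge2\int(1+|t|)^\beta e^{-|t|^2/2}\,dt.$$

At low frequencies, bounded errors allow a better choice than Eq. 4. With $\xi_\bullet$ the average of $\xi_1,\dots,\xi_{m-1}$, put
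$$W'(\xi_1,\dots,\xi_{m-1})=m\int_0^{\xi_\bullet}\prod_{l=1}^{m-1}(\xi_l-w)\,dw. \tag{8}$$
This is again a homogeneous polynomial of degree $m$. Let $S'_t$ be the resulting statistic in Eq. 2. Set $S^\circ_t=S'_t$ for $|t|\le m/(6\sigma)$ and $S^\circ_t=S_t$ otherwise.

Let $h=n^{-1/(2\beta+p)}$, and let "ave" denote the average over the $n$ subjects. Define
$$\hat N=\mathrm{Re}\,(2\pi)^{-p}\int_{|t|\le1/h}e^{-it\cdot y_0}\,\mathrm{ave}(S^\circ_t)\,dt,\qquad \hat\mu=y_0+\frac{\hat N}{\max(\hat g,b)}, \tag{9}$$
where $\hat g$ is formed like $\hat N$, with $e^{it\cdot\bar Y}$ in place of $S^\circ_t$.

We compare $\hat\mu$ with the minimax risk over all estimators $\tilde\mu$,
$$\mathcal R=\inf_{\tilde\mu}\sup_{\mathcal P}E|\tilde\mu-\mu(y_0)|,$$
and write
$$\tau=\frac{\sigma}{\sqrt m},\qquad \Delta=\sigma\,2^{-m}\Big(\frac\sigma m\Big)^{\min(\beta,m)}.$$

**Theorem 2.** *Consider the class defined by (A1)–(A3). There are constants $c,C>0$, depending only on $p,\beta,L,b$, such that the following hold for all $n\ge1$, $m\ge2$ and $0<\sigma\le1$.*

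*(a) Without further restriction,*
$$c\Delta\le\mathcal R\le C\big(\Delta+\sigma\sqrt m\,h^\beta\big). \tag{10}$$

*(b) If $\tau\le h$, then*
$$c\big(\Delta+\tau^2h^{\beta-1}\big)\le\mathcal R\le C\big(\Delta+\tau^2h^{\beta-1}\big). \tag{11}$$
*If $c$ and $C$ may also depend on $m$, Eq. 11 holds without the restriction $\tau\le h$.*

*The estimator in Eq. 9 attains all the upper bounds.*

Thus $\Delta$ is the exact order of the error that no number of subjects can remove. The restriction in (b) corresponds to the requirement in (4) that the averaged error be small relative to the window width. For fixed $m$,
$$\mathcal R\asymp\sigma^2n^{-(\beta-1)/(2\beta+p)}+\sigma^{1+\min(\beta,m)}. \tag{12}$$
For duplicates and $\beta\ge2$, a remainder of order $\sigma^3$ is therefore unavoidable. For triplicates, the design of the blood sugar study analyzed in (4), the limit is $\sigma^4$ when $\beta\ge3$.

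For fixed $\sigma$, Eq. 10 shows that the least $m$ for which risk $\varepsilon$ is attainable is
$$\log_2(1/\varepsilon)-\beta\log_2\log_2(1/\varepsilon)+O(1),\qquad\varepsilon\to0.$$
With a bounded number of extra measurements, order $\{\varepsilon^{-1}\log^{1/2}(1/\varepsilon)\}^{2+p/\beta}$ subjects suffice.

## An Example Without Regularity

To pass from Eq. 6 to the regression function we have used either a grid or smoothness. Some condition of this kind is necessary.

**Theorem 3.** *For every $m\ge4$ there are indistinguishable populations with measurements in $[-2,2]$ for which*
$$E|\mu_0(\bar Y)-\mu_1(\bar Y)|\ge\frac1{6m}.$$

In the example the average determines the unordered measurements. Hence the same lower bound applies to the full posterior mean $E(X\mid Y_1,\dots,Y_m)$, the benchmark of (10).

## Concluding Remarks

For bounded errors and smooth populations, subject-specific error distributions leave an uncertainty of order $\Delta$ in the regression-to-the-mean function. Each further measurement gains one power of $\sigma$ until the smoothness is exhausted, and for large $m$ it roughly halves what remains.

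The upper bounds cover the common-error model of (4) under (A1)–(A3), and the lower bound $\tau^2h^{\beta-1}$ is proved within that model. The lower bound $\Delta$ uses dependence between $X$ and $\Psi$, and we do not claim it when they are independent. We have not determined the exact sampling term when $\tau>h$ and $m$ grows. Adaptation to unknown $\beta$ and $\sigma$ also remains to be studied.

## Appendix: Proofs

We use two classical inequalities.

* Carathéodory's lemma (16): if $1+\sum_{k\ge1}c_kz^k$ is holomorphic with positive real part in the unit disk, then $|c_k|\le2$ for all $k$.
* Bernstein's inequality (17): a complex trigonometric polynomial $q$ of degree at most $m$ satisfies $\sup|q'|\le m\sup|q|$.

Applying Carathéodory's lemma to a reciprocal is a known device for coefficient inequalities (18). Our first lemma is a form of the Bernstein inequality on a simplex; compare (19).

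**Lemma A.1.** *Let $R$ be a bounded function of $m$ measurements with $|E_GR|\le\epsilon$ for every distribution $G$. Then $|E_F\{(\bar Y-X)R\}|\le\epsilon s$ for every $F$ of finite variance.*

*Proof.* Fix a coordinate $k$ whose standard deviation $s_k$ is positive, and put $\zeta_j=\delta_{jk}/s_k$. The function $\{\cos(\alpha/2)+\zeta_1\sin(\alpha/2)\}^2$ is a probability density with respect to $F$. It is also a trigonometric polynomial of degree one in $\alpha$. Hence
$$q(\alpha)=E_F\Big[R\prod_{j=1}^m\{\cos(\alpha/2)+\zeta_j\sin(\alpha/2)\}^2\Big]$$
has degree at most $m$ and satisfies $|q|\le\epsilon$. Now
$$q'(0)=(m/s_k)\,E_F\{(\bar Y-X)_kR\},$$
so Bernstein's inequality gives $|E_F\{(\bar Y-X)_kR\}|\le\epsilon s_k$. This is trivially true if $s_k=0$. Square and sum over $k$. ∎

**Proof of Theorem 1(a).** For any distribution $G$, the function
$$H(z)=E_GK(z\xi_1)=1+2zE_G\xi_1+\cdots$$
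has positive real part in the unit disk, and so does $1/H$. By independence and Eq. 4,
$$E_GW=[z^m]\,\frac m2\int_0^1\Big(\frac{xH-1}2\Big)^{m-1}dx=[z^m]\,\frac1H\Big\{\Big(\frac{H-1}2\Big)^m-\Big(-\frac12\Big)^m\Big\}.$$
The first term contributes $(E_G\xi_1)^m=E_Ge^{it\cdot\bar Y}$. Therefore
$$E_GR=(-2)^{-m}[z^m]\frac1{H(z)},$$
and Carathéodory's lemma gives $|E_GR|\le2^{1-m}$. Lemma A.1 and Eq. 3 prove the bias bound.

For the second bound, fix $0<x<1$ and put $\rho^2=(1-x)/(1+x)$. On the circle $|w|=\rho$ we have $|w-\rho^2|=\rho|1-w|$, so
$$\Big|\frac{xK(w)-1}2\Big|=\frac{1+x}2\Big|\frac{w-\rho^2}{1-w}\Big|=\frac{1+x}2\,\rho.$$
Cauchy's estimate on $|z|=\rho$ bounds the integrand in Eq. 4 by $\rho^{-1}\{(1+x)/2\}^{m-1}$. Substituting $v=(1+x)/2$ and enlarging the range of integration,
$$|W|\le m\int_0^1v^{m-1/2}(1-v)^{-1/2}\,dv=m\sqrt\pi\,\frac{\Gamma(m+1/2)}{\Gamma(m+1)}\le\sqrt{\pi m}.$$
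The last step uses the log-convexity of $\Gamma$. The bound on $S_t$ follows from Eq. 2. ∎

**Proof of Theorem 1(b).** Indistinguishable populations have the same $ES_t$, so (a) implies Eq. 6.

For equality, put $d=\pi mt/|t|^2$. For $u\in[-1,1]$, let $F_u$ give mass $(1+u)/2$ to $0$ and $(1-u)/2$ to $d$. Then $\xi_j=\pm1$ has mean $u$, and
$$s(F_u)=\tfrac12|d|\sqrt{1-u^2},\qquad a_{F_u}(t)=\tfrac12\,d\,(1-u^2)u^{m-1}.$$

Let $T_m$ be the Chebyshev polynomial, which has leading coefficient $2^{m-1}$. Let $u_k$ run through the $m+2$ zeros of $\Omega(u)=(1-u^2)T_m(u)$, and put $w_k=1/\Omega'(u_k)$. By Lagrange interpolation, $\sum_kw_kP(u_k)$ vanishes for polynomials $P$ of degree at most $m$. For degree $m+1$ it equals the ratio of the leading coefficients of $P$ and $\Omega$. At the $m$ zeros of $T_m$ we have $|\Omega'(u_k)|=m(1-u_k^2)^{1/2}$, while $s$ vanishes at $u=\pm1$. Consequently
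$$\sum_kw_ka_{F_{u_k}}(t)=2^{1-m}\,\frac d2,\qquad\sum_k|w_k|\,s(F_{u_k})=\frac{|d|}2. \tag{A.1}$$

The positive and negative parts of $(w_k)$ have the same total mass. Normalize them to obtain two populations supported on the $F_{u_k}$. They are indistinguishable, because the probability of any outcome of $m$ measurements is a polynomial of degree at most $m$ in $u$. Eq. A.1 gives equality in Eq. 6. A statistic with a smaller bias constant would yield Eq. 6 with that constant, which is impossible. ∎

**Lemma A.2.** *Under (A1), if $\kappa=\sigma|t|/m\le1/6$, then*
$$|E_FS'_t-a_F(t)|\le\sigma(3\kappa)^m,\qquad|S'_t|\le7\sigma\kappa.$$

*Proof.* Shifting all measurements by $x$ multiplies both $S'_t$ and $a_F(t)$ by $e^{it\cdot x}$. We may thus take $X=0$, so that $|\xi_l-1|\le\kappa$. Put
$$W_j^*=m\int_0^1\prod_{l\ne j}(\xi_l-x)\,dx.$$
The segment joining $1$ to the upper limit in Eq. 8 lies in the disk $|w-1|\le\kappa$ and has length at most $\kappa$. Hence
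$$|W'_j-W^*_j|\le m\kappa(2\kappa)^{m-1}. \tag{A.2}$$
Integrating the derivative of $\prod_l(\xi_l-x)$ gives
$$\frac1m\sum_jW_j^*=\prod_l\xi_l-\prod_l(\xi_l-1).$$
The remainder in Eq. 2 therefore satisfies $|R|\le\kappa^m+m\kappa(2\kappa)^{m-1}\le m(2\kappa)^m$. By Eq. 3 and $E_F|\bar Y-X|\le\tau$, the bias is at most $\sigma\sqrt m(2\kappa)^m\le\sigma(3\kappa)^m$.

For $0\le x\le1$ we have $|\xi_l-x|^2=(1-x)^2+x|\xi_l-1|^2\le1-3x/4$. Thus
$$|W^*_j-W^*_1|\le m|\xi_j-\xi_1|\int_0^1(1-3x/4)^{(m-2)/2}\,dx\le\tfrac{16}3\kappa.$$
The right side of Eq. A.2 is at most $m3^{1-m}\kappa\le2\kappa/3$, so $|W'_j-W'_1|\le7\kappa$. Finally,
$$S'_t=\frac1m\sum_j(Y_j-\bar Y)(W'_j-W'_1),\qquad\frac1m\sum_j|Y_j-\bar Y|\le\Big(\frac1m\sum_j|\delta_j|^2\Big)^{1/2}\le\sigma.\quad∎$$

**Proof of Theorem 2, upper bounds.** Take $y_0=0$, and write $\nu=\min(\beta,m)$ and $\bar\delta=\bar Y-X$. By homogeneity of $W$ and $W'$,
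$$S^\circ_t(Y_1,\dots,Y_m)=e^{it\cdot X}S^\circ_t(\delta_1,\dots,\delta_m). \tag{A.3}$$
Hence $E_FS^\circ_t-a_F(t)$ is $e^{it\cdot X}$ times a function of $\Psi$. By Lemma A.2 and Theorem 1(a), that function has modulus at most
$$2^{1-m}\sigma\min\{1,(6\kappa)^m\}\le2^{1-m}\sigma(6\kappa)^\nu,\qquad\kappa=\sigma|t|/m.$$
Conditioning on $\Psi$ and using (A2), we obtain
$$\int|ES^\circ_t-a(t)|\,dt\le2\cdot6^\beta L\Delta. \tag{A.4}$$

Given $\Psi$, the average error $\bar\delta$ has mean zero and second moment at most $\tau^2$. Therefore $|a(t)|\le\min(\tau^2|t|,\tau)\lambda(t)$. With $A=\min(\tau^2/h,\tau)$, it follows that
$$\int_{|t|>1/h}|a(t)|\,dt\le LAh^\beta,\qquad|N(0)|\le L\tau^2\le LA. \tag{A.5}$$

Let $B$ be a nonrandom bound for $|S^\circ_t|$ on $|t|\le1/h$. Given $\Psi$, the true value is independent of the errors. It has a conditional density bounded by $M_\Psi=\int|E(e^{it\cdot X}\mid\Psi)|\,dt$, and $EM_\Psi\le L$. Integrating first over $X$, Eq. A.3 and Plancherel's theorem give
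$$E\Big|\int_{|t|\le1/h}S^\circ_t\,dt\Big|^2\le CB^2h^{-p}.$$
The standard deviation of $\hat N$ is thus at most $CB(nh^p)^{-1/2}=CBh^\beta$. The same truncation and variance arguments give $E|\hat g-g(0)|\le Ch^\beta$. By (A3),
$$|\hat\mu-\mu(0)|\le b^{-1}|\hat N-N(0)|+b^{-2}|N(0)|\,|\hat g-g(0)|.$$
Together with Eq. A.4 and A.5, this yields
$$E|\hat\mu-\mu(0)|\le C\{\Delta+(A+B)h^\beta\}. \tag{A.6}$$

We can always take $B=\sigma\sqrt{\pi m}$, which proves the upper bound in Eq. 10. If $1/h\le m/(6\sigma)$, Lemma A.2 allows $B=7\tau^2/h$. Otherwise $\sigma<6\tau^2/h$, and we can take $B=6\sqrt{\pi m}\,\tau^2/h$. This proves the upper bound in Eq. 11 for fixed $m$. When $\tau\le h$, the second case forces $m<36$, so the constant is then uniform in $m$. ∎

**Proof of Theorem 2, lower bounds.** Again take $y_0=0$. Let $\varphi$ be the standard normal density on $\mathbb R^p$ and $e_1$ the first unit vector. Fix a smooth radial function $\chi$ of compact support with $0\le\chi\le1$ and $\chi(x)=1$ for $|x|\le3$.

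*The term $\Delta$.* For $k=0,\dots,m+1$ put
$$\theta_k=\frac12\Big(1+\cos\frac{k\pi}{m+1}\Big),\qquad w_k=\frac{(-1)^k}{m+1},$$
and halve $w_0$ and $w_{m+1}$. Then $\sum_k|w_k|=1$. By the discrete orthogonality of cosines, $\sum_kw_kT_j(2\theta_k-1)$ is $0$ for $j\le m$ and $1$ for $j=m+1$. Hence
$$\sum_kw_k\theta_k^j=0\quad(0\le j\le m),\qquad\sum_kw_k\theta_k^{m+1}=2^{-2m-1}. \tag{A.7}$$

Let $\eta$ be a smooth function whose Fourier transform $\eta^*$ satisfies, along with $\eta$ itself,
$$|\eta|\le\varphi,\qquad\int(1+|t|)^\beta|\eta^*(t)|\,dt\le L/2. \tag{A.8}$$
Define two populations by drawing $(V,k)$ from the joint densities
$$q^\pm_k(v)=|w_k|\varphi(v)\pm w_k\eta(v),$$
and setting $Y_j=V+\sigma I_je_1$, where the $I_j$ are independent Bernoulli variables with mean $\theta_k$. Thus $X=V+\sigma\theta_ke_1$.

By Eq. A.7, the law of $(V,I_1,\dots,I_m)$ does not depend on $\eta$, so the populations are indistinguishable. Both belong to $\mathcal P$:

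* (A1) is clear.
* Since $\Psi$ is a function of $k$, we have $\lambda(t)\le e^{-|t|^2/2}+|\eta^*(t)|$, which gives (A2).
* The common value $g(0)$ is an average of values of $\varphi$ on the unit ball. It lies in $[b,1]$, which gives (A3).

Conditioning on the number $l$ of successes,
$$N_\pm(0)=\sigma e_1\sum_{l=0}^m\binom ml\sum_kq_k^\pm\Big(-\frac{\sigma l}me_1\Big)\,\theta_k^l(1-\theta_k)^{m-l}\Big(\theta_k-\frac lm\Big).$$
The polynomial in $\theta_k$ has degree $m+1$ and leading coefficient $(-1)^{m-l}$. By Eq. A.7,
$$|N_+(0)-N_-(0)|=\sigma4^{-m}\Big|\sum_{l=0}^m(-1)^l\binom ml\eta\Big(-\frac{\sigma l}me_1\Big)\Big|. \tag{A.9}$$

If $m\ge\beta$, take $\omega=\pi m/\sigma$ and $\eta(v)=(1+\omega)^{-\beta}\varphi(v)\cos(\omega v_1)$. Eq. A.8 holds because $1+|t\pm\omega e_1|\le(1+|t|)(1+\omega)$. All terms of the sum in Eq. A.9 are positive, and the sum is at least $2^mb(1+\omega)^{-\beta}$.

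If $m<\beta$, take $\eta(v)=\epsilon v_1^m\chi(v)$, with $\epsilon=\epsilon(p,\beta)>0$ small enough for Eq. A.8. The sum in Eq. A.9 is an $m$th difference, of modulus $\epsilon\,m!\,(\sigma/m)^m$.

In both cases $|\mu_+(0)-\mu_-(0)|\ge c\Delta$. The data have the same law in the two populations, so every estimator has risk at least $c\Delta/2$ in one of them, for every $n$.

*The sampling term.* Suppose that $\tau\le h$. Give every subject the errors $\pm\sigma e_1$ with equal probabilities, and let $X$ have one of the densities
$$f_\pm(x)=\varphi(x)\pm\epsilon h^{\beta-1}x_1\chi(x/h).$$
The perturbation is odd, has size $O(\epsilon h^\beta)$, and is supported in a fixed ball. By scaling, its contribution to the integral in (A2) is $O(\epsilon)$. Also $g_\pm(0)=E\varphi(\bar\delta)\in[b,1]$. Both populations therefore belong to $\mathcal P$ for a small fixed $\epsilon$.

We have $N_\pm(0)=-E\{\bar\delta f_\pm(-\bar\delta)\}$ and $E|\bar\delta|^4\le3\tau^4$. Since $\chi(x)\ge1-|x|^2/9$,
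$$|N_+(0)-N_-(0)|=2\epsilon h^{\beta-1}E\{|\bar\delta|^2\chi(\bar\delta/h)\}\ge2\epsilon h^{\beta-1}\Big(\tau^2-\frac{\tau^4}{3h^2}\Big)\ge\epsilon\tau^2h^{\beta-1}.$$
The Kullback–Leibler divergence between the two laws of the data is at most
$$n\int\frac{(f_+-f_-)^2}{f_-}\le C\epsilon^2nh^{2\beta+p}=C\epsilon^2.$$
For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. The two risks of any estimator then sum to at least $|\mu_+(0)-\mu_-(0)|/2$, and so $\mathcal R\ge c\tau^2h^{\beta-1}$.

Finally, if $\tau>h$, then $\tau^2h^{\beta-1}\le\sigma^{\beta+1}\le2^mm^\beta\Delta$. For fixed $m$, the lower bound in Eq. 11 then follows from that in Eq. 10. ∎

**Proof of Theorem 3.** We use the polynomial construction of $m$-wise independent variables (20). Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of two with $m^2\le q<2m^2$. Let $\gamma:\mathbb F\to\{-1,1\}$ take each value equally often. For a small $\epsilon>0$, choose numbers $y(u,v)$, $u,v\in\mathbb F$, that are linearly independent over the rationals and satisfy $|y(u,v)-\gamma(v)|\le\epsilon$.

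A function $P:\mathbb F\to\mathbb F$ defines a subject with measurements $Y_j=y(U_j,P(U_j))$, where the $U_j$ are independent and uniform on $\mathbb F$. In population $0$, $P$ is uniform among all functions. In population $1$, it is uniform among polynomials of degree less than $m$. In both, the values of $P$ at any $m$ distinct points are independent and uniform. The populations are therefore indistinguishable.

By rational independence, $\bar Y$ determines the multiset of pairs $(U_j,P(U_j))$. The $U_j$ are distinct with probability at least $1-\binom m2/q\ge1/2$. On that event the pairs determine $P$ in population $1$, while in population $0$ its other values remain uniform. Thus, on that event and under population $1$,
$$|\mu_1(\bar Y)-\mu_0(\bar Y)|\ge\frac{|Z|}q-2\epsilon,\qquad Z=\sum_{u\notin\{U_1,\dots,U_m\}}\gamma(P(u)).$$
Given the $U_j$, the variable $Z$ is a sum of $q-m\ge3q/4$ four-wise independent fair signs. Its conditional moments satisfy $EZ^2=q-m$ and $EZ^4\le3(q-m)^2$. Hölder's inequality gives
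$$E|Z|\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}}\ge\frac{\sqrt q}2.$$
It follows that
$$E|\mu_1(\bar Y)-\mu_0(\bar Y)|\ge\frac1{4\sqrt q}-2\epsilon\ge\frac1{4\sqrt2\,m}-2\epsilon,$$
which exceeds $1/(6m)$ for small $\epsilon$. ∎

---

1. Galton, F. (1886) *J. Anthropological Institute* **15**, 246–263.
2. Robbins, H. (1956) *Proc. Third Berkeley Symposium on Mathematical Statistics and Probability* **1**, 157–163.
3. Das, P. & Mulder, P.G.H. (1983) Regression to the mode. *Statistica Neerlandica* **37**.
4. Müller, H.-G., Abramson, I. & Azari, R. (2003) *Proc. National Academy of Sciences USA* **100**, 9715–9720.
5. Kotlarski, I. (1967) *Pacific J. Mathematics* **20**, 69–76.
6. Delaigle, A., Hall, P. & Meister, A. (2008) *Annals of Statistics* **36**, 665–685.
7. Johns, M.V. (1957) *Annals of Mathematical Statistics* **28**, 649–669.
8. Krutchkoff, R.G. (1967) *Biometrika* **54**, 451–458.
9. Coey, D. & Cunningham, T. (2019) *Proc. World Wide Web Conference*, 285–295.
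10. Ignatiadis, N., Saha, S., Sun, D.L. & Muralidharan, O. (2023) *J. Am. Statistical Association* **118**, 987–999; arXiv:1911.05970.
11. Chen, J., Deb, N. & Ignatiadis, N. (2026) Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.
12. Lord, F.M. & Cressie, N. (1975) *Sankhyā B* **37**, 1–9.
13. Karlin, S. & Shapley, L.S. (1953) *Geometry of Moment Spaces.* Memoirs Am. Mathematical Society **12**.
14. Tian, K., Kong, W. & Valiant, G. (2017) Learning populations of parameters. *Advances in Neural Information Processing Systems* **30**.
15. Stein, C. (1981) *Annals of Statistics* **9**, 1135–1151.
16. Duren, P.L. (1983) *Univalent Functions.* Springer, New York.
17. Zygmund, A. (1959) *Trigonometric Series*, 2nd ed. Cambridge University Press.
18. Libera, R.J. & Złotkiewicz, E.J. (1982) *Proc. Am. Mathematical Society* **85**, 225–230.
19. Baran, M. (1992) *J. Approximation Theory* **69**, 156–166.
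20. Joffe, A. (1974) *Annals of Probability* **2**, 161–162.
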